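# Dimension-free pruning of a classification tree on its growing sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that a classification tree with hyperplane splits in $\mathbb R^d$, grown and pruned on the same $n$ observations, can match its best $k$-node subtree to within $O(\sqrt{dk\log n/n})$. We describe pruning schemes whose bounds involve neither $d$ nor any other measure of the complexity of the splits, and which apply to every growing algorithm. Averaged over sample sizes $n\le N$, the remainder is $O((k\kappa/N)^{1/4})$, where $\kappa\geq1$ bounds the relative entropy of the data distribution with respect to a reference distribution. If unlabeled covariates are available, $\kappa=1$ serves for every distribution. Under a noise condition a dimension-free bound holds at each sample size. A lower bound for all pruning rules, cross validation included, shows that with a known reference the optimal average remainder is $\min\{\sqrt{dk/N},(k\kappa/N)^{1/4}\}$, up to constants and a factor $\sqrt{\log k}$ in the first term.

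**Key words and phrases:** Classification trees, pruning, data reuse, oracle inequalities, relative entropy, minimax lower bounds.

## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ have distribution $P$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The risk of a classification rule $\phi$ is $R(\phi)=\mathbb P\{\phi(X)\ne Y\}$, and the least possible risk is denoted by $R^*$.

Tree methods such as CART [5] use a sample $D_n$ of $n$ independent copies of $(X,Y)$ twice. A growing algorithm builds a large tree $T_n$, and a pruning rule then selects a subtree $\hat T_n$. The second step is difficult because the cells of $T_n$ were fitted to the observations that must now judge them.

Nobel [16] met this difficulty with a penalty that dominates the error of the empirical risk over all trees of a given size. His bound holds for every growing algorithm with hyperplane splits, but says nothing once $dk$ exceeds $n$. Better penalties cannot remove this limitation. As shown below, when $d\ge8n$ every rule that sees only $T_n$ and $D_n$ can miss the best three-node subtree by a constant.

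The schemes of this paper run the growing algorithm on auxiliary samples, as cross validation does. They do not require the auxiliary trees to resemble $T_n$. Instead, they use those trees to correct an estimate of $P$, and prune $T_n$ according to the corrected estimate. Whenever the estimate is badly wrong about a subtree, the correction brings it closer to $P$ in relative entropy, and this cannot happen often. The resulting oracle inequality has the form of Nobel's, with the dimension removed.

### 1.1 Outline

Section 2 fixes notation. Section 3 reviews earlier work, defines the schemes, and states the main result, Theorem 1. Section 4 gives a matching lower bound and examines which assumptions are needed. The proofs are in Section 5.

## 2 Preliminaries

### 2.1 Classification Trees

A classification tree $T$ is a finite rooted binary tree whose nodes carry cells and class labels. The root has cell $\mathbb R^d$, and the cell of each internal node is divided between its two children. The value $T(x)$ is the label of the leaf whose cell contains $x$. Cells may be arbitrary measurable sets unless hyperplane splits are specified. Let $|T|$ be the number of nodes, and let $\ell_T(x,y)=I\{T(x)\ne y\}$.

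As in [16], write $T\preceq G$ if $T$ results from pruning and relabeling $G$, and call $T$ a subtree of $G$. At most $4^k$ subtrees of $G$ have $k$ nodes [16, Proposition 1].

A growing algorithm $\mathcal G$ is any measurable map from finite samples to trees, and $T_n=\mathcal G(D_n)$. A pruning rule, possibly randomized, returns some $\hat T_n\preceq T_n$. Its regret against subtrees of size $k$ is

$$\rho_n(k)=\mathrm E\,R(\hat T_n)-\mathrm E\Big[\min_{T\preceq T_n,\,|T|\le k}R(T)\Big].$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

### 2.2 Reference Distributions

Let $\nu$ be a probability measure on $\mathbb R^d$. Let $Q_0$ be the law of a covariate drawn from $\nu$ together with an independent fair label. Put

$$K=\mathrm{KL}(P\,\|\,Q_0)\le \mathrm{KL}(\mu\,\|\,\nu)+\log2 .$$

**Case 1: Known reference.** The statistician chooses $\nu$ and observes only $D_n$. For example, if $\nu$ is uniform on $[0,1]^d$ and $X$ has a density on the cube bounded by $B$, then $K\le\log(2B)$.

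**Case 2: Unlabeled data.** Independent unlabeled draws from the unknown $\mu$ are available, and $\nu=\mu$. Here $K\le\log2$ for every $P$.

## 3 Calibrated Pruning

### 3.1 Earlier Work

Up to constants, the main theorem of [16] reads as follows.

**Theorem A (Nobel).** *For hyperplane splits and $n\ge4$, complexity penalized pruning on the growing sample gives $\rho_n(k)\le C\sqrt{dk\log n/n}$ for every $k$. Pruning on an independent sample of size $m$ gives $\rho_n(k)\le C\sqrt{k/m}$.*

Hyperplane trees with at most $k$ nodes have VC dimension $O(dk\log(ek))$, so chaining [7] replaces $\log n$ by $\log(ek)$. This is the best distribution-free bound for general $d$ that we know of. The order of the VC dimension is exact for $d\ge4$, by a theorem of Csikós, Mustafa and Kupavskii [6].

Other work refines the penalty. Kearns and Mansour [13] and Mansour and McAllester [15] use local complexities. Gey [9] obtains faster rates under a margin condition, for split classes whose VC dimension is at most the sample size. Sharper bounds are known for restricted splits: dyadic [3, 17], axis-parallel [14, 19], or with a wide geometric margin [2]. When the sample is reused, each of these analyses depends on the complexity of the permitted splits.

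### 3.2 The Schemes

Fix an integer $m\ge1$ and let $\Delta(k)=3\sqrt{k/m}$. Starting from $Q_0$, the schemes construct distributions $Q_1,Q_2,\ldots$ on $\mathbb R^d\times\{0,1\}$. With each $Q_j$ associate the surrogate risk

$$\tilde R_j(T)=\int\ell_T\,dQ_j\quad\text{(Case 1)},\qquad 
\tilde R_j(T)=\frac1m\sum_{i=1}^m \mathrm E_{Q_j}[\ell_T\mid X=X'_{ji}]\quad\text{(Case 2)},$$

where $X'_{j1},\ldots,X'_{jm}$ are unlabeled points not used before.

**Calibration round $j$.** The round receives a tree $G_j$ and a block of $m$ labeled points. Let $\check R_j(T)$ be the error frequency of $T$ on the block. Choose $S_j\preceq G_j$ to maximize

$$\check R_j(T)-\tilde R_j(T)-\Delta(|T|),\tag{1}$$

and let $v_j$ be the positive part of the maximum. Set

$$dQ_{j+1}\ \propto\ \exp(4v_j\ell_{S_j})\,dQ_j .\tag{2}$$

In Case 1, normalize by a constant. In Case 2, normalize separately at each $x$. The covariate marginal then remains $\mu$, and only the conditional law of the label has to be computed.

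**Pruning.** After rounds $0,\ldots,\tau-1$, put $G_\tau=T_n$ and return

$$\hat T_n=\arg\min_{T\preceq T_n}\big[\tilde R_\tau(T)+2\Delta(|T|)\big].\tag{3}$$

The two schemes differ in their choice of trees and blocks.

**Prefix scheme.** Write $n=s+\tau m$ with $1\le s\le m$. Round $j$ uses the tree $G_j=T_{s+jm}$ grown on the first $s+jm$ observations. Its block consists of the next $m$ observations.

**Replacement scheme.** This scheme has a parameter $A\ge1$ with $4m\le\sqrt{n/A}$. Let $J=\lfloor\sqrt{n/A}/(4m)\rfloor$ and draw $\tau$ uniformly from $\{0,\ldots,J-1\}$. Put $D^0=D_n$. Form $D^{i+1}$ from $D^i$ by replacing each entry, independently with probability $2m/n$, by a new draw from $Q_0$.

Round $j$ uses $G_j=\mathcal G(D^{\tau-j})$. Its block consists of the first $m$ entries discarded in forming $D^{\tau-j}$ from $D^{\tau-j-1}$. If fewer than $m$ were discarded, the block is filled out with draws from $Q_0$.

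Several ingredients are borrowed. Multiplicative updates with a relative entropy potential were used by Hardt and Rothblum [10] to answer adaptive queries, and similar corrections underlie multicalibration [11]. Testing on subsequent observations is progressive validation [4]. Separating residue classes modulo $m$ is a standard treatment of delayed feedback [18]. The observation that about $\sqrt n$ artificial points can be hidden in a sample is familiar from sample amplification [1].

### 3.3 Performance Bounds

**Theorem 1.** *Let $\mathcal G$ be any growing algorithm, with arbitrary splits. In both cases and for both schemes,*

$$\mathrm E\,R(\hat T_n)-R^*\le\min_{k\ge1}\left\{12\sqrt{\frac km}+r_n+\mathrm E\Big[\min_{T\preceq T_n,\,|T|\le k}(R(T)-R^*)\Big]\right\},\tag{4}$$

*where the numbers $r_n\ge0$ do not depend on $k$ and obey the following bounds.*

*(A) For the prefix scheme, every $P$, and every positive multiple $N$ of $m$,*

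$$\frac1N\sum_{n=1}^N r_n^2\le\frac{8Km}{N}+\frac{80}m .$$

*(B) For the replacement scheme, if $Q_0\ll P$ and $\int(dQ_0/dP)^2\,dP\le A$, then for every $n\ge16Am^2$,*

$$r_n^2\le C\left(Km\sqrt{\frac An}+\frac1m\right).$$

Apart from $r_n$, inequality (4) is what Theorem A would give with $m$ new labeled observations. Here, however, every label has already been used to grow $T_n$. Withholding $m$ labels would give a bound for subtrees of $T_{n-m}$, which may be an entirely different tree.

In Case 2, part (A) makes no assumption on $P$, and the scheme uses at most $n+m$ unlabeled points. Taking $m$ of order $\sqrt{kN}$ gives average regret $O((k/N)^{1/4})$.

The assumption of part (B) becomes, in Case 2, the noise condition

$$\mathrm E\Big[\frac1{4\eta(X)(1-\eta(X))}\Big]\le A,$$

and the scheme uses at most $\sqrt n$ unlabeled points in expectation. For $k\le\sqrt{n/A}$, the choice $m=\lceil k^{1/2}(n/A)^{1/4}/8\rceil$ gives

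$$\rho_n(k)\le C\,k^{1/4}(A/n)^{1/8}\qquad\text{for every } n\ge16A .$$

In particular, suppose that $A$ is fixed and the initial trees contain Bayes risk consistent subtrees with at most $k_n=o(\sqrt n)$ nodes. Then the pruned trees are consistent, however quickly $d$ grows with $n$.

Both (1) and (3) are sums over leaves plus a function of $|T|$, so they can be optimized by dynamic programming over subtree sizes. In Case 2 the schemes therefore take time polynomial in $n$ and the tree sizes, apart from calls to $\mathcal G$ and evaluations of splits. Case 1 also requires integration with respect to $Q_j$, for which we make no claim of efficiency.

In low dimensions Theorem A is better than (4). A modification of (3), given in Section 5.2, provides both guarantees.

**Corollary 1.** *Suppose that the splits are hyperplanes. Fix $k_0\ge1$, $\kappa\ge1$ and $N\ge k_0\kappa$. There is a pruning rule such that, for every $P$, every $n$, and every $k\ge k_0$,*

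$$\rho_n(k)\le C\sqrt{\frac{dk\log(ek)}n},$$

*and such that, whenever $K\le\kappa$,*

$$\frac1N\sum_{n=1}^N\rho_n(k_0)_+\le C\min\left\{\sqrt{\frac{dk_0\log(ek_0)}N},\ \Big(\frac{k_0\kappa}N\Big)^{1/4}\right\}.\tag{5}$$

## 4 Lower Bounds for Pruning

The next theorem applies to every rule in Case 1. The rule may know the growing algorithm and run it as often as it likes, so all resampling methods are covered.

**Theorem 2.** *There are $c,C>0$ with the following property. Let $k\ge5$, $d\ge C$, $N\ge Ck$ and $\kappa\ge1$. There exist a reference $\nu$ on $\mathbb R^d$ and a growing algorithm with hyperplane splits such that every pruning rule satisfies*

$$\frac1N\sum_{n=1}^N\rho_n(k)\ge c\min\left\{\sqrt{\frac{dk}N},\ \Big(\frac{k\kappa}N\Big)^{1/4},\ 1\right\}$$

*for some $P$ with $K\le\kappa$.*

Thus, with $k=k_0$, the bound (5) is optimal up to a constant when $d\ge\sqrt{\kappa N/k}$, and up to a factor $\sqrt{\log k}$ otherwise. The cost of reusing the sample grows with the dimension until $d$ is of order $\sqrt{\kappa N/k}$, and then stops growing. Taking $\kappa$ large shows that, without unlabeled data or a restriction on $P$, no rule can improve the first bound of Theorem A by more than its logarithmic factor.

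### 4.1 The Remaining Assumptions

**Proposition 1.** *The following hold for hyperplane splits, even when $\mu$ is known.*

*(a) Let $d\ge8n$. For every pruning rule that sees $T_n$ and $D_n$ but has no access to $\mathcal G$, there are $\mathcal G$ and $P$, with $\eta\in\{1/4,3/4\}$, such that $\rho_n(3)\ge1/8$.*

*(b) Let $d\ge2^{n+1}$. There is a growing algorithm for which every pruning rule has $\rho_n(5)\ge1/8$ for some $P$.*

By (a), no penalty computed from the tree and the sample can deliver Theorem 1. By (b), one cannot dispense with both the averaging in part (A) and the noise condition in part (B). Part (b) and Theorem 2 build on Elder's idea [8] of using codes to leave a posterior distribution undecided in a data-dependent direction.

We have not determined the best exponent in part (B) of Theorem 1, nor whether unlabeled data permit a better exponent in part (A).

## 5 Derivations

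### 5.1 Proof of Theorem 1

We may assume that $K<\infty$. Define

$$\zeta_j=\max_{T\preceq G_j}\Big(|\tilde R_j(T)-R(T)|-2\Delta(|T|)\Big)_+,$$

$$W_j=\max_{T\preceq G_j}\Big(|\check R_j(T)-R(T)|+\Big|\tilde R_j(T)-\int\ell_T\,dQ_j\Big|-\Delta(|T|)\Big)_+ .$$

For every $T\preceq T_n$, definition (3) gives

$$R(\hat T_n)\le\tilde R_\tau(\hat T_n)+2\Delta(|\hat T_n|)+\zeta_\tau\le R(T)+4\Delta(|T|)+2\zeta_\tau .$$

This proves (4) with $r_n=2\mathrm E\,\zeta_\tau$. It remains to bound this quantity.

**Lemma 1.** *For any $J$ calibration rounds, with arbitrary trees and blocks,*

$$\sum_{j=0}^{J-1}\zeta_j^2\le2K+10\sum_{j=0}^{J-1}W_j^2 .$$

**Proof:** Reversing every label of $T$ preserves $|T|$ and changes the sign of $\check R_j(T)-\tilde R_j(T)$. Hence $|\check R_j(T)-\tilde R_j(T)|\le\Delta(|T|)+v_j$ for all $T\preceq G_j$, and so

$$\zeta_j\le v_j+W_j.\tag{6}$$

If $v_j>0$, the definitions of $S_j$ and $W_j$ also give

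$$R(S_j)-\int\ell_{S_j}\,dQ_j\ge v_j-W_j .$$

Let $K_j=\mathrm{KL}(P\|Q_j)$. By (2),

$$K_{j+1}-K_j\le-4v_jR(S_j)+\log\int \exp(4v_j\ell_{S_j})\,dQ_j .$$

In Case 1 this is an equality. In Case 2 it follows from Jensen's inequality, because $P$ and $Q_j$ have the same covariate marginal.

Hoeffding's lemma [12] bounds the logarithm by $4v_j\int\ell_{S_j}dQ_j+2v_j^2$. Therefore

$$K_{j+1}-K_j\le-2v_j^2+4v_jW_j\le-v_j^2+4W_j^2 .$$

Since $K_0=K$ and $K_J\ge0$, summation gives $\sum v_j^2\le K+4\sum W_j^2$. Now apply (6). ∎

**Lemma 2.** *If, conditionally on $(G_j,Q_j)$, the block of round $j$ is an i.i.d. sample from $P$, then $\mathrm E\,W_j^2\le2/m$.*

**Proof:** Condition on $(G_j,Q_j)$ and fix a subtree with $k$ nodes. By Hoeffding's inequality, each absolute value in the definition of $W_j$ exceeds $(\Delta(k)+t)/2$ with probability at most $2e^{-9k/2-mt^2/2}$. Thus

$$\mathbb P\{W_j>t\}\le4\sum_{k\ge1}4^ke^{-9k/2}e^{-mt^2/2}\le e^{-mt^2/2}.$$

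Multiply by $2t$ and integrate. ∎

**Proof of (A):** Take all the samples $D_n$ to be prefixes of one i.i.d. sequence. Fix $s\in\{1,\ldots,m\}$ and run $J=N/m$ rounds, round $j$ using $T_{s+jm}$ and the following $m$ observations. These observations are independent of $(G_j,Q_j)$, so the lemmas give

$$\sum_{j=0}^{J-1}\mathrm E\,\zeta_j^2\le2K+\frac{20J}m .$$

The variable $\zeta_j$ does not involve the block of round $j$. It has the law of the final variable $\zeta_\tau$ of the prefix scheme at sample size $s+jm$. Hence $r_{s+jm}^2\le4\mathrm E\,\zeta_j^2$. Summing over $j$ and $s$ gives

$$\sum_{n=1}^Nr_n^2\le8Km+\frac{80N}m. \qquad∎$$

**Proof of (B):** Consider a longer experiment in which $D^0,\ldots,D^J$ are generated and $J$ rounds are run. Round $j$ uses $\mathcal G(D^{J-j})$ and the entries discarded in forming $D^{J-j}$. Denote the variables of this experiment by $\zeta_j^\circ$ and $W_j^\circ$.

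For $i\le J$, the entries of $D^i$ are i.i.d. with law $P_i=(1-\gamma_i)P+\gamma_iQ_0$, where

$$\gamma_i=1-\Big(1-\frac{2m}n\Big)^i\le\frac{2mJ}n\le\frac1{2\sqrt{nA}}.\tag{7}$$

Fix $j$, put $i=J-j-1$, and condition on the set of positions replaced in passing from $D^i$ to $D^{i+1}$. The discarded entries are i.i.d. with law $P_i$. They are independent of $D^{i+1}$ and of all later replacements, and hence of $(G_j,Q_j)$.

If there are at least $m$ discarded entries, the proof of Lemma 2 applies with $\int\ell_T\,dP_i$ in place of $R(T)$. These two quantities differ by at most $\gamma_i$. By the Chernoff bound, there are fewer than $m$ with probability at most $e^{-m/4}$, and in any event $W_j^\circ\le2$. Consequently

$$\mathrm E\,(W_j^\circ)^2\le\frac4m+2\gamma_i^2+4e^{-m/4}\le\frac{11}m .$$

Lemma 1 now gives

$$\frac1J\sum_{j=0}^{J-1}\mathrm E\,(\zeta_j^\circ)^2\le\frac{2K}J+\frac{110}m.\tag{8}$$

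We transfer (8) to the tree grown on the unaltered sample. Let $F_j(D)$ be the expectation of $\zeta_\tau^2$ when the replacement scheme is run with input $D$ and $\tau=j$, risks still being computed under $P$. The sequence $D^0,D^1,\ldots$ is a time-homogeneous Markov chain. Moreover, $\zeta_j^\circ$ is computed from the chain starting at $D^{J-j}$ exactly as the scheme computes $\zeta_\tau$ from its input. Therefore

$$\mathrm E\,(\zeta_j^\circ)^2=\int F_j\,dP_{J-j}^n.\tag{9}$$

Write $q=dQ_0/dP$. By (7),

$$\int\Big(\frac{dP}{dP_i}\Big)^2dP_i=1+\int\frac{\gamma_i^2(q-1)^2}{1-\gamma_i+\gamma_iq}\,dP\le1+2\gamma_i^2A\le1+\frac1{2n}.$$

The corresponding integral for the $n$-fold products is at most $e^{1/2}$. The Cauchy–Schwarz inequality and (9) yield

$$\mathrm E[\zeta_\tau\mid\tau=j]\le\int\sqrt{F_j}\,dP^n\le e^{1/4}\big(\mathrm E\,(\zeta_j^\circ)^2\big)^{1/2}.$$

Averaging over $j$ and using (8), we obtain $r_n^2\le4e^{1/2}(2K/J+110/m)$. Since $J\ge\sqrt{n/A}/(8m)$, part (B) follows. ∎

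### 5.2 Proof of Corollary 1

Let $\hat R_n$ be the empirical risk on $D_n$. For a class of VC dimension $V$, one has $\mathrm E\sup|\hat R_n-R|\le C\sqrt{V/n}$ [7, Chapters 3–4]. We may thus choose $\beta(k)=C\sqrt{dk\log(ek)/n}$ to exceed this expectation, for hyperplane trees with at most $k$ nodes, by at least $\sqrt{k/n}$. Put

$$Z=\max_{T\preceq T_n}\big(|\hat R_n(T)-R(T)|-\beta(|T|)\big)_+ .$$

The bounded differences inequality gives $\mathbb P\{Z>t\}\le\sum_{k\ge1}e^{-2k-2nt^2}$, so $\mathrm E\,Z\le n^{-1/2}$.

Run the prefix scheme with $m=\lceil\sqrt{k_0N/\kappa}\rceil$, but replace the criterion in (3) by the following quantity $H(T)$.

- If $|T|>k_0$, let $H(T)=\hat R_n(T)+\beta(|T|)$.
- If $|T|\le k_0$, let $H(T)$ be the point of $[\hat R_n(T)-\beta(|T|),\,\hat R_n(T)+\beta(|T|)]$ nearest to $\tilde R_\tau(T)+2\Delta(|T|)$.

Every $T\preceq T_n$ satisfies

$$R(T)-2\beta(k_0)-Z\le H(T)\le R(T)+2\beta(|T|)+Z .$$

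Hence $\rho_n(k)\le4\beta(k)+2n^{-1/2}$ for $k\ge k_0$. This proves the first assertion and, on averaging, the first bound in (5).

In addition, $H(T)\ge R(T)-\zeta_\tau-Z$ for all $T\preceq T_n$, while $H(T)\le R(T)+4\Delta(k_0)+\zeta_\tau+Z$ when $|T|\le k_0$. It follows that

$$\rho_n(k_0)\le12\sqrt{k_0/m}+r_n+2n^{-1/2}.$$

Apply Theorem 1(A) with the least multiple of $m$ that is at least $N$. As $m\le N$, this gives

$$\frac1N\sum_{n\le N}r_n^2\le\frac{8\kappa m}N+\frac{160}m .$$

The second bound in (5) follows from the choice of $m$. ∎

### 5.3 Proof of Theorem 2

The distribution will contain many hidden sets, each of which is identified as the sample grows. Shortly before a set is identified, the data suggest a candidate without confirming it. The growing algorithm splits along such a candidate.

**A single hidden set.** Let $L\ge10^4$ be divisible by 4. Let $\mathcal C$ be a maximal family of $(L/4)$-element subsets of $\{1,\ldots,L\}$ whose pairwise intersections have at most $L/12$ elements. By Hoeffding's inequality for sampling without replacement [12], each member excludes at most a fraction $e^{-L/288}$ of all $(L/4)$-element subsets. Thus $e^{L/288}\le|\mathcal C|\le2^L$.

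Let $\chi_\theta$ equal $1$ on $\theta$ and $-1$ elsewhere. For $\theta,\theta'\in\mathcal C$,

$$\frac1L\sum_{u\in\theta'}\chi_\theta(u)\ \begin{cases}=1/4,&\theta=\theta',\\ \le-1/12,&\theta\ne\theta'.\end{cases}\tag{10}$$

Fix $0<\epsilon\le1/4$ and draw $\Theta$ uniformly from $\mathcal C$. Given $\Theta$, observe independent pairs $(U_t,\xi_t)$, where $U_t$ is uniform on $\{1,\ldots,L\}$ and $\xi_t\in\{-1,1\}$ has conditional mean $\epsilon\chi_\Theta(U_t)$. Let $w_t$ be the largest posterior probability of a member of $\mathcal C$ after $t$ observations. Call $t$ *undecided* if

$$t\ge10^{-4}L/\epsilon^2\quad\text{and}\quad 1/6\le w_t\le5/6 .$$

**Lemma 3.** *With probability at least $1/3$, there are at least $1/(648\epsilon^2)$ undecided times $t\le20L/\epsilon^2$.*

**Proof:** Let $\sigma$ be the first time at which $w_t\ge1/3$. The process $w_t$ is a submartingale, and $\mathrm E\,w_t$ is the best achievable probability of guessing $\Theta$ from $t$ observations.

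The mutual information between $\Theta$ and these observations is at most $t\epsilon^2$. For $t=\lfloor10^{-4}L/\epsilon^2\rfloor$, the inequalities of Doob and Fano give

$$\mathbb P\{\sigma\le t\}\le3\mathrm E\,w_t\le\frac{3(t\epsilon^2+\log2)}{L/288}\le0.15 .$$

Next take $t=\lceil18L/\epsilon^2\rceil$, and guess $\Theta$ by maximizing $\sum_{i\le t}\xi_i\chi_\theta(U_i)$. Given $\Theta$, for $\theta\ne\Theta$ the variable $\xi_i(\chi_\Theta-\chi_\theta)(U_i)$ lies in $[-2,2]$ and has mean at least $2\epsilon/3$. The guess is therefore wrong with probability at most $2^Le^{-t\epsilon^2/18}\le0.01$. Hence

$$\mathbb P\{\sigma>t\}\le\mathbb P\{w_t<1/3\}\le0.02 .$$

One observation multiplies any posterior probability by a factor between $(1-\epsilon)/(1+\epsilon)$ and $(1+\epsilon)/(1-\epsilon)\le5/3$. The set leading at time $\sigma$ thus has posterior probability in $[1/3,5/9]$. From then on, its posterior probability is a martingale with increments bounded by $3\epsilon$.

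By Kolmogorov's inequality, with conditional probability at least $1/2$ this martingale stays within $1/6$ of its initial value for $\lfloor1/(648\epsilon^2)\rfloor$ further steps. At time $\sigma$ and throughout these steps, $w_t\in[1/6,5/6]$. The required event thus has probability at least $0.83/2$. ∎

**The distributions.** Put $b=\lfloor(k+1)/6\rfloor$ and $M=N/b$. Let $L$ be the largest multiple of 4 such that

$$2L+1\le d,\qquad80L^2\le\kappa M,\qquad1280L\le M,$$

and set $\epsilon^2=80L/M$. If the constant $C$ in the theorem is large enough, then $L\ge10^4$. Moreover $\epsilon\le1/4$, and

$$\epsilon\ge c\min\{\sqrt{dk/N},\ (k\kappa/N)^{1/4},\ 1\}.\tag{11}$$

Let $X=(\iota,e_U,V_1,\ldots,V_L)$, padded with zeros, where $e_1,\ldots,e_L$ are the unit vectors of $\mathbb R^L$. Under $\nu$, the variables $\iota$, $U$ and $V_1,\ldots,V_L$ are independent and uniform on $\{1,\ldots,b\}$, $\{1,\ldots,L\}$ and $[-1,1]$, respectively. Call $\{\iota=i\}$ region $i$.

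For arrays $\alpha_{ij}\in[0,1]$ and $\Theta_{ij}\in\mathcal C$, with $i\le b$ and $j\le L$, define $P$ by

$$\frac{dP}{dQ_0}=\prod_{j=1}^L\Big(1+\epsilon\,\xi^{(j)}\chi_{\Theta_{\iota j}}(U)\,I\{|V_j|\le\alpha_{\iota j}\}\Big),\qquad \xi^{(j)}=(2Y-1)\operatorname{sgn}V_j .$$

Under $P$, the vector $(\iota,U,Y,|V_1|,\ldots,|V_L|)$ has the same law as under $Q_0$. Given this vector, the signs $\xi^{(j)}$ are independent, with means at most $\epsilon$ in absolute value. Thus $K\le L\epsilon^2\le\kappa$.

Regard $\alpha$ as known, and draw the $\Theta_{ij}$ independently and uniformly from $\mathcal C$. They remain independent given the sample. Call an observation *active* for $(i,j)$ if it lies in region $i$ and has $|V_j|\le\alpha_{ij}$. Let $t_{ij}$ be the number of such observations in $D_n$.

The posterior of $\Theta_{ij}$ is that of the single-set experiment, computed from the pairs $(U,\xi^{(j)})$ of the active observations. Call $(i,j)$ *open* if $t_{ij}$ is undecided in that experiment.

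**The growing algorithm.** First separate the regions, using $b-1$ splits. If region $i$ has an open pair, let $j(i)$ be the least $j$ for which $(i,j)$ is open. Let $\hat\theta_i$ be a posterior mode of $\Theta_{i,j(i)}$. Split the region according to whether $U\in\hat\theta_i$, and then split the cell where $U\in\hat\theta_i$ by the sign of $V_{j(i)}$.

All these splits are hyperplanes, and $|T_n|\le6b-1\le k$. In particular $\rho_n(k)\ge0$ for every $n$.

**The regret.** As a classifier, every subtree of $T_n$ is a labeling of the leaves of $T_n$. Since $Y$ is fair and independent of $(\iota,U)$, its risk is

$$\frac12-\frac12\sum_i s_ig_i,\qquad g_i=\frac{\epsilon\,\alpha_{i,j(i)}}{bL}\sum_{u\in\hat\theta_i}\chi_{\Theta_{i,j(i)}}(u).$$

The sum runs over regions with an open pair. Here $s_i\in\{-1,0,1\}$ is the label of the leaf with $V_{j(i)}>0$ minus the label of its sibling. The risk of the subtree exceeds that of the best subtree by $\frac12\sum_i(|g_i|-s_ig_i)$.

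By (10) and the definition of an open pair, each of the events

$$g_i\ge\frac{\epsilon\alpha_{i,j(i)}}{12b}\qquad\text{and}\qquad g_i\le-\frac{\epsilon\alpha_{i,j(i)}}{12b}$$

has posterior probability at least $1/6$. Whatever $s_i$ is chosen, $s_ig_i\le0$ on one of them. Every pruning rule therefore satisfies

$$\mathrm E_\Theta\,\rho_n(k)\ge\frac{\epsilon}{144}\,\Phi_n(\alpha),\qquad\Phi_n(\alpha)=\frac1b\sum_{i=1}^b\mathrm E\big[\alpha_{i,j(i)}\,I\{\text{region $i$ has an open pair}\}\big].\tag{12}$$

The function $\Phi_n$ does not depend on the rule.

**Choice of $\alpha$.** Let the $\alpha_{ij}$ now be independent and uniform on $[0,1]$. We claim that $\mathrm E\,\Phi_n(\alpha)\ge c$ whenever $N/2\le n\le N$.

Fix a region $i$. By Chebyshev's inequality, the number $n_i$ of observations in it lies in $[M/4,2M]$ with probability at least $1/2$. Condition on such a value of $n_i$, and on the multiset $\mathbf u$ of values of $U$ in the region. The events that $(i,j)$ is open are then independent over $j$.

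For fixed $j$, order the observations in the region by increasing $|V_j|$. This order is uniformly random, and the active observations are the first $t_{ij}$. Because $\alpha_{ij}$ is uniform, $t_{ij}$ is uniform on $\{0,\ldots,n_i\}$ and independent of the order.

Let $p(\mathbf u)$ be the conditional probability of the event in Lemma 3, given that $U_1,\ldots,U_{n_i}$ form the multiset $\mathbf u$. Since $20L/\epsilon^2=M/4\le n_i\le2M$,

$$\mathbb P\{(i,j)\text{ is open}\mid n_i,\mathbf u\}\ge\frac{p(\mathbf u)}{648\epsilon^2(n_i+1)}\ge\frac{c_1p(\mathbf u)}L,\qquad c_1=\frac1{648\cdot240}.$$

By independence over $j$, some pair in the region is open with conditional probability at least $1-e^{-c_1p(\mathbf u)}\ge c_1p(\mathbf u)/2$. Lemma 3 gives $\mathrm E[p(\mathbf u)\mid n_i]\ge1/3$. So, with probability at least $c_1/12$, region $i$ has an open pair and $n_i\le2M$.

Finally, condition on the values of $\iota$, $U$, the signs $\xi^{(j)}$ and the activity indicators of all the observations. These determine the open pairs. Given them, $\alpha_{ij}$ has a beta distribution with mean $(t_{ij}+1)/(n_i+2)$. For an open pair $t_{ij}\ge10^{-4}M/80$, so this mean is at least $c$ when $n_i\le2M$. The claim follows.

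There is consequently a fixed array $\alpha$ with $N^{-1}\sum_{n\le N}\Phi_n(\alpha)\ge c$. Use it to define the growing algorithm. By (12), every pruning rule has $N^{-1}\sum_{n\le N}\rho_n(k)\ge c\epsilon$ for some value of $\Theta$. Inequality (11) completes the proof. ∎

### 5.4 Proof of Proposition 1

In both parts $\mu$ is uniform on a set of coordinate unit vectors, every subset of which can be cut off by a hyperplane.

(a) Use all $d$ unit vectors. Let $S$ be a uniformly random subset of them, and put $\eta=3/4$ on $S$ and $\eta=1/4$ elsewhere. Let $\omega$ be an independent fair bit.

The growing algorithm indexed by $(S,\omega)$ makes one split, separating a set $S'$ from its complement. At sampled points $S'$ agrees with $S$. At unsampled points it agrees with $S$ if $\omega=0$, and with the complement of $S$ if $\omega=1$.

Given $(D_n,S')$, the bit $\omega$ is still fair. Any rule therefore has expected error $1/2$ at unsampled points, and at least $1/4$ at sampled points. One labeling of the two leaves has error $1/4$ at all unsampled points and at most $3/4$ at sampled points.

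The sampled points have mass at most $1/8$, so the regret averaged over $(S,\omega)$ is at least $\frac78\cdot\frac14-\frac18\cdot\frac12>\frac18$. Some fixed $(S,\omega)$ gives the assertion.

(b) Index $2^{n+1}$ unit vectors by $u\in\mathbb F_2^{n+1}$, and let $Y=\langle\theta,u\rangle$ with $\theta$ uniform on $\mathbb F_2^{n+1}$. With probability at least $1/2$ the $n$ sampled indices are linearly independent. Exactly two parameters $\theta_1,\theta_2$ then fit the data, and they are equally likely.

On this event, the growing algorithm splits off the set where $\langle\theta_1,u\rangle\ne\langle\theta_2,u\rangle$, which has mass $1/2$. It then divides that set according to $\langle\theta_1,u\rangle$. Off this event it returns the root, and the regret is nonnegative.

Every rule has posterior expected error $1/2$ on the set that was split off. The best labeling makes no error there, and does at least as well as the rule on the remaining leaf. The regret averaged over $\theta$ is thus at least $1/8$. ∎
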